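# INDEXABILITY OF BANDITS WITH CONSTANT RESPONSE DELAY: COUNTEREXAMPLES AND THE EXACT RANGE OF VALIDITY

Claude

*Autonomous unpublished manuscript*

This article revisits the theorem of Caro and Yoo (2010) that discounted bandits with response delays are indexable. The theorem is false as stated, so it has no proof at full strength. For every constant delay of at least two periods and every discount factor above 1/2, we construct a seven-state arm that is not indexable over an infinite horizon. In all other infinite-horizon cases with constant delay, we give short proofs of indexability for bounded rewards and arbitrary state spaces. We also find the exact range of validity for finite horizons, and obtain partial results for random delays that do not cross over. The Beta-Bernoulli model is not settled outside these ranges.

## 1. INTRODUCTION

### 1.1. Motivation

A decision maker who treats patients or orders products often has to act again before the previous outcome is known. In a bandit model, the pending decisions then become part of the state of an arm, and the arm becomes restless. Whittle's index policy [11] applies if each arm is *indexable*, meaning that a higher subsidy for resting never turns a resting state into a pulling state.

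Caro and Yoo [2, Thm. 1] assert that every arm with a constant delay $\ell$ and discount factor $\delta<1$ is indexable, over finite and infinite horizons. A simpler proof of this assertion cannot be given, because the assertion is false. Their argument interchanges a pull with an adjacent rest, and overlooks that the earlier pull is also *observed* earlier. Someone who pulls today may find it worthwhile to wait for the response, whereas someone who pulls tomorrow may prefer to press on without it. Pulling today can therefore lead to fewer pulls overall, and a higher subsidy for resting can favor it.

For constant delays, we determine exactly which delays, discount factors, and horizons make the theorem true. Over an infinite horizon, **all arms with bounded rewards are indexable if and only if $\ell\le1$ or $\delta\le1/2$.**

Section 1.2 reviews earlier work, and Section 2 sets up the model. Section 3 contains the corrected theorem and the counterexamples. Section 4 gives an instance that can be checked by hand, and Section 5 lists what remains open.

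### 1.2. Literature Review

Whittle [11] introduced indexability and showed that it can fail for restless bandits. The method of studying it through the discounted number of pulls goes back to his paper and was developed extensively by Niño-Mora (see the survey [9]). Akbarzadeh and Mahajan [1, Prop. 2] used this method to prove that restless bandits with $\delta<1/2$ are indexable. Our Proposition 1 is this standard argument, with an added step that gives uniqueness of the index at the boundary.

For delayed responses, Eick [3] and Wang and Bickis [10] obtained indexes in lifetime models, under conditions that, according to [2], amount to $\delta<1/2$ in discrete time. Niño-Mora [7] and Jacko and Niño-Mora [5] derived indexes for queues observed with a one-period delay. Guha, Munagala, and Pál [4] gave approximation algorithms for Bayesian bandits with delayed feedback. The case without delay is classical, for both infinite [6] and finite [8] horizons.

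The closest work is that of Caro and Yoo [2]. We use their model, and our Proposition 3 is their interchange argument, restricted to cases where it is valid. We know of no other proof of their general statement and no earlier counterexample to it.

## 2. PROBLEM DESCRIPTION

### 2.1. Model Basics

A multiarmed problem is indexable when each arm is, so we consider one arm. It has a measurable state space, a Markov kernel $P$, and a bounded measurable reward $R$. When a pull is implemented in state $x$, it earns $R(x)$ and moves the state according to $P$. When a rest is implemented, it earns the subsidy $\lambda$ and leaves the state unchanged. Rewards are discounted by $\delta\in(0,1)$.

Periods are numbered $0,1,\dots$. The decision $u_t\in\{0,1\}$, where 1 means pull, is made in period $t$ and implemented in period $t+\ell$. Its outcome is available for decisions from period $t+\ell+1$ on. The augmented state is $z=(x,v^1,\dots,v^\ell)$, where the pending decisions $v^j$ are listed oldest first. Starting from $z$, the outcome of $v^j$ is thus available from period $j$ on. The horizon has $n+\ell$ periods, so that $n\in\{1,2,\dots,\infty\}$ new decisions are implemented.

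Let $Y_t$ be the state in which $u_t$ is implemented. Up to a term that does not depend on the policy $\pi$, the expected reward is $\delta^\ell$ times

$$F^\lambda(\pi)=E\sum_{t<n}\delta^t u_t\,\big(R(Y_t)-\lambda\big).$$

This is affine in $\lambda$ with slope $-W(\pi)$, where $W(\pi)=E\sum_{t<n}\delta^tu_t$.

Put $|v|=\sum_jv^j$. A pull ordered in state $z$ has expected reward $r(z)=P^{|v|}R(x)$. Let $P_u$ be the kernel of the augmented state under decision $u$, and note that $P_0r=r$. The maximum $V_n$ of $F^\lambda$, and its maximum $Q_n^u$ subject to $u_0=u$, satisfy

$$Q^u_n=u(r-\lambda)+\delta P_uV_{n-1},\qquad V_n=\max\{Q_n^0,Q_n^1\},\qquad V_0=0, \tag{1}$$

where $\infty-1=\infty$. The maxima are attained by deterministic policies. We suppress $n$ or $\lambda$ when it is fixed.

### 2.2. Indexability Criterion

Let $G_n^\lambda=Q_n^1-Q_n^0$. In the notation of [2], $\Delta J^\lambda_{n+\ell}=\delta^\ell G^\lambda_n$.

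**DEFINITION:** *The arm is* indexable *if the set $\{z:G^\lambda(z)\le0\}$ grows from the empty set to the whole space as $\lambda$ increases. It is* strictly indexable *if, in addition, each $z$ has exactly one $\lambda$ with $G^\lambda(z)=0$.*

The first notion is Whittle's, and the second is what [2] asserts. Our positive results establish the second, and our counterexamples violate the first.

Since $W\le1/(1-\delta)$, the function $G^\lambda(z)$ is continuous in $\lambda$. It is negative for $\lambda>\sup R$, when every pull loses. It is positive for $\lambda<\inf R$, when every pull gains and is best made as early as possible. Strict indexability therefore follows from the condition

$$\lambda<\lambda'\ \text{ and }\ G^{\lambda'}(z)\ge0\quad\Longrightarrow\quad G^\lambda(z)>0. \tag{2}$$

On the other hand, indexability fails, however ties are broken, if

$$G^\lambda(z)<0<G^{\lambda'}(z)\quad\text{for some $z$ and some }\lambda<\lambda'. \tag{3}$$

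## 3. STRUCTURAL RESULTS

We first prove three sufficient conditions for a constant delay, then show that they exhaust the range in which all arms are indexable. Random delays are treated last. Throughout,

$$\sigma_n=\sum_{1\le t<n}\delta^t,$$

so $\sigma_\infty\le1$ exactly when $\delta\le1/2$. We write $w^+=\max\{w,0\}$ and $w^-=\max\{-w,0\}$.

### 3.1. Indexability Under Constant Delay

**PROPOSITION 1:** *If $\sigma_n\le1$, every arm is strictly indexable.*

PROOF: Suppose that (2) fails. Then some policy $\pi$ that rests first is optimal at $\lambda$, and some policy $\pi'$ that pulls first is optimal at $\lambda'>\lambda$. The affine function $F(\pi)-F(\pi')$ is nonnegative at $\lambda$ and nonpositive at $\lambda'$, while its slope is

$$W(\pi')-W(\pi)\ge1-\sigma_n\ge0.$$

Hence $W(\pi')=1=\sigma_n=W(\pi)$. Almost surely, then, $\pi'$ pulls only in period 0 and $\pi$ pulls in every period except 0. As $\pi'$ is no worse at $\lambda'$ than never pulling, $r(z)\ge\lambda'>\lambda$. Moving the first pull of $\pi$ to period 0 now gains $(1-\delta)(r(z)-\lambda)>0$, a contradiction. ■

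**PROPOSITION 2:** *If $\ell=1$ and $n=\infty$, every arm is strictly indexable.*

PROOF: Let $q(x)=Q^1(x,0)=R(x)-\lambda+\delta V(x,1)$. This is strictly decreasing in $\lambda$, because $V$ is nonincreasing. Resting in $(x,0)$ changes nothing, so $V(x,0)=\max\{q(x),\delta V(x,0)\}$, that is, $V(x,0)=q(x)^+$. By (1), $Q^1(\cdot,1)=Pq$ and $Q^0(\cdot,1)=\delta P(q^+)$. Therefore

$$G(\cdot,0)=q-\delta q^+,\qquad G(\cdot,1)=P(q-\delta q^+).$$

The map $w\mapsto w-\delta w^+$ is strictly increasing, so both expressions are strictly decreasing in $\lambda$. ■

**PROPOSITION 3:** *If $\ell=0$ or $n\le\ell+1$, every arm is strictly indexable.*

PROOF: We have $G_1=r-\lambda$. For $n\ge2$, substitute $V_{n-1}=Q^0_{n-1}+G_{n-1}^+$ into $Q^1_n$, and $V_{n-1}=Q^1_{n-1}+G_{n-1}^-$ into $Q^0_n$. Since $P_0r=r$, this gives, for any delay,

$$G_n=(1-\delta)(r-\lambda)+\delta P_1G_{n-1}^+-\delta P_0G_{n-1}^-+I_n,\qquad I_n=\delta^2(P_1P_0-P_0P_1)V_{n-2}. \tag{4}$$

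Under our hypotheses $I_n=0$. If $\ell=0$, this is because $P_0$ is the identity, and if $n=2$, because $V_0=0$. Suppose that $3\le n\le\ell+1$. Induction in (1) shows that, for $1\le k\le\ell+1$, the value $V_k(z)$ depends only on $x$, $|v|$, and $v^1,\dots,v^{k-1}$. Exchanging the last two pending decisions therefore leaves $V_{n-2}$ unchanged, so again $I_n=0$.

Induction in (4) now gives $G_n^\lambda-G_n^{\lambda'}\ge(1-\delta)(\lambda'-\lambda)$ for $\lambda<\lambda'$. When $\ell=0$, this bound passes to the limit $n\to\infty$. ■

Identity (4) locates the error in [2]. In the proof of Proposition 2 there, System A has pending decisions ending in $(1,0)$, and System B has pending decisions ending in $(0,1)$. System B is to copy the next $\ell$ decisions of System A. However, System A makes the last of these, $u_\ell^*$, after seeing the outcome of the exchanged pull, and System B has not yet seen that outcome. The copied policy is thus inadmissible. In effect, the proof sets $I_n$, the value of the earlier observation, equal to zero.

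### 3.2. Failure of Indexability Under Constant Delay

**PROPOSITION 4:** *If $\ell\ge2$, $n=\infty$, and $\delta>1/2$, some arm with seven states is not indexable.*

PROOF: Consider the following arm.

| State | Reward | State after a pull |
|---|---|---|
| $x$ | $0$ | $y'$ with probability $\varepsilon$, otherwise $y$ |
| $y$ | $0$ | $g$ with probability $\varepsilon/(1-\varepsilon)$, otherwise $b$ |
| $y'$ | $0$ | $f$ |
| $g$ | $1+s$ | $a$ |
| $b$ | $1-c$ | $a$ |
| $f$ | $1-s$ | $a$ |
| $a$ | $1$ | $a$ |

Call the arm *good*, *bad*, or *faulty* according as its path passes through $g$, $b$, or $f$. These types have probabilities $\varepsilon$, $1-2\varepsilon$, and $\varepsilon$.

*Parameters.* Since $\delta>1-\delta$, we can fix $\varepsilon\in(0,1/2)$ and $\eta$ such that

$$1-\delta<\eta<\kappa:=\frac{\delta^2(1-\varepsilon)-\delta^{\ell+1}\varepsilon}{1-\delta}.$$

For a large number $S$, define $s$ and $c$ by

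$$\delta^{\ell+1}\varepsilon s=S+\eta,\qquad \delta^2\big(\varepsilon s-(1-2\varepsilon)c\big)=S.$$

Because $\ell+1>2$, both $s$ and $c$ tend to infinity with $S$. Let $\lambda\in[0,1]$. All statements below about large $S$ hold uniformly on this interval.

*Policies.* Start from $z=(x,0,1,0,\dots,0)$, where $v^2$ is the only pending pull. It reveals in period 2 whether the arm is faulty. Call the first new pull the *test*: it nets $-\lambda$ and reveals the type $\ell+1$ periods later. Call the second new pull the *investment*. All later pulls net $1-\lambda\ge0$, so after investing it is optimal to pull forever. With $\mu=(1-\lambda)/(1-\delta)$, the investment and the later pulls are together worth

$$s+\mu\ \text{ (good)},\qquad -c+\mu\ \text{ (bad)},\qquad -s+\mu\ \text{ (faulty)}.$$

For large $S$, the last two values are negative, and so is the overall mean $-(1-2\varepsilon)c+\mu$. We may therefore discard policies that invest before period 2, or invest in an arm known to be bad or faulty. A remaining deterministic policy that ever invests does so in one of two ways.

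- It waits for the test result, and invests in some period $t$ if the arm is good. This contributes $\delta^{t-\ell-1}A$, where
$$A=\delta^{\ell+1}\varepsilon(s+\mu)=S+\eta+\delta^{\ell+1}\varepsilon\mu.$$
- It invests in some period $t\ge2$ without the test result, if the arm is not faulty. This contributes $\delta^{t-2}B$, where
$$B=\delta^2\big(\varepsilon(s+\mu)+(1-2\varepsilon)(\mu-c)\big)=S+\delta^2(1-\varepsilon)\mu.$$

*Values.* If we pull first, the test result arrives in period $\ell+1$, so

$$Q^1(z)=\max\{A,B\}-\lambda.$$

If we rest first, the result arrives in period $\ell+2$ at the earliest. Investing in period 2 then requires testing in period 1, and yields $B-\delta\lambda=S+O(1)$. Every other choice yields at most $\delta\max\{A,B\}=\delta S+O(1)$. Hence, for large $S$,

$$Q^0(z)=B-\delta\lambda.$$

Since $A-B=\eta-\kappa(1-\lambda)$, we obtain

$$G^\lambda(z)=\big(\eta-\kappa(1-\lambda)\big)^+-(1-\delta)\lambda.$$

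This is negative at $\lambda=1-\eta/\kappa\in(0,1)$ and positive at $\lambda=1$, which is (3). ■

The state $z$ is reached from $(x,0,\dots,0)$ by one pull and $\ell-2$ rests. Negative rewards are not essential, since adding a constant to both $R$ and $\lambda$ leaves $G$ unchanged.

With a deadline, even a one-period delay can destroy indexability.

**PROPOSITION 5:** *If $\ell\ge1$, $\ell+2\le n<\infty$, and $\sigma_n>1$, some arm with finitely many states is not indexable.*

PROOF: See Appendix A. ■

We can now state the corrected theorem.

**THEOREM 1:** *Fix $\delta\in(0,1)$, a constant delay $\ell\ge0$, and the number of decisions $n\in\{1,2,\dots,\infty\}$. Every arm with bounded rewards is strictly indexable if at least one of the following holds:*

*(i) $\sigma_n\le1$, which is always the case when $\delta\le1/2$;*

*(ii) $\ell=1$ and $n=\infty$;*

*(iii) $\ell=0$ or $n\le\ell+1$.*

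*If none holds, some arm with finitely many states is not indexable.*

PROOF: Propositions 1–3 give the first statement. If (i)–(iii) all fail, then $\sigma_n>1$, $\ell\ge1$, and $n\ge\ell+2$. For finite $n$, Proposition 5 applies. For $n=\infty$, we have $\delta>1/2$ and $\ell\ge2$, so Proposition 4 applies. ■

*Remark.* A state $z=(x,0,\dots,0)$ with no pending pull satisfies (2) for all $\delta$, $\ell$, and $n$. Resting leaves such a state unchanged, so there $0\le Q_n^0=\delta V_{n-1}\le\delta V_n$. If $Q^1_n>0$, then $Q_n^0<V_n$, and so $G_n>0$. If $Q_n^1\le0$, then $V_n=Q_n^0=0$, and so $G_n=Q^1_n$. Thus $G_n$ has the sign of $Q_n^1$, which is strictly decreasing in $\lambda$.

### 3.3. Stationary Random Delay

Caro and Yoo [2, Thm. 2] also assert indexability for independent delays that equal $m$ with probability $p$ and $m+1$ otherwise. Here the delays are independent of the arm's transitions, and each is learned upon implementation. Decisions due in the same period are implemented in the order in which they were made. The augmented state lists the outstanding decisions by age, and the horizon has $n+m$ periods.

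**THEOREM 2:** *Consider this model with $0<p<1$ and bounded rewards.*

*(a) If $\sigma_n\le1$, every arm is strictly indexable.*

*(b) If $m=0$ and $n=\infty$, every arm is strictly indexable.*

*(c) If $m\ge1$, $n=\infty$, and $\delta>1/2$, there is a seven-state arm that fails to be indexable for all sufficiently small $p$.*

PROOF: See Appendix B. ■

## 4. NUMERICAL EXAMPLE

Take the arm of Proposition 4 with $\ell=2$, $\delta=0.9$, $\varepsilon=1/4$, $s=400$, and $c=24$, starting from $z=(x,0,1)$. At $\lambda=0.6$ we have $\mu=4$, and at $\lambda=1$ we have $\mu=0$. In both cases $-c+\mu$, $-s+\mu$, and the mean $-12+\mu$ are negative, so the reduction of policies in that proof applies. Also,

$$A=0.729\,(100+\mu/4),\qquad B=0.81\,(88+3\mu/4).$$

**TABLE 1.** Exact Values of the Competing Policies.

| First action | Policy | Value | $\lambda=0.6$ | $\lambda=1$ |
|---|---|---|---|---|
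| Pull | Invest in period 3 if good | $A-\lambda$ | 73.029 | **71.90** |
| Pull | Invest in period 2 unless faulty | $B-\lambda$ | 73.110 | 70.28 |
| Rest | Test in period 1, invest in period 2 unless faulty | $B-\delta\lambda$ | **73.170** | 70.38 |
| Rest | Any other (upper bound) | $\delta\max\{A,B\}$ | 66.339 | 65.61 |

Resting is strictly optimal at subsidy 0.6, and pulling is strictly optimal at the higher subsidy 1. The term omitted in [2] is here $I_\infty(z)=(A-B)^+$, which rises from 0 to 1.62 between these two subsidies.

## 5. CONCLUSION

Bandits with response delays are not indexable in general. For a constant delay of two or more periods and an infinite horizon, the bound $\delta\le1/2$ cannot be improved without assumptions on the arm. For a one-period delay and an infinite horizon, indexability holds for every $\delta<1$, and its proof needs neither coupling nor induction.

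Two questions remain. First, Theorem 2 does not classify all random delays. Second, our counterexamples are not Beta-Bernoulli arms, so they do not contradict the simulations in [2]. Outside the range of Theorem 1, a proof of indexability for those arms would have to use their special structure.

## APPENDIX A. The Finite-Horizon Counterexample

PROOF OF PROPOSITION 5: Put $\gamma=\delta^{\ell+1}$. Choose $\varepsilon>0$ and $S$ such that

$$(1-3\varepsilon)\sigma_n>1,\qquad \delta^{n+1}(1-\delta)S>n.$$

*The arm.* Use the states $x,y,y'$ and the three types of Proposition 4, with the same probabilities. After $y$ or $y'$, an arm of type $\theta\in\{g,b,f\}$ now passes through $(\theta,2),\dots,(\theta,n)$ and then enters an absorbing state. Every pull pays 1 plus a bonus. The bonus is zero except for

$$-M\ \text{ in } y',\qquad -\frac{(1-\gamma)S}{1-2\varepsilon}\ \text{ in }(b,2),\qquad \frac{\delta^{\ell+2-n}S}{\varepsilon}\ \text{ in }(g,n-\ell),$$

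where $M\ge0$ is chosen at the end. Start from $z=(x,1,0,\dots,0)$, so that for $k\ge2$ the $k$th new pull acts on $(\theta,k)$. Let $\lambda\in[0,1)$.

Whether the arm is faulty is known in period 1. From then on, the decisions for a nonfaulty arm can be optimized separately, and the comparisons below concern only these decisions. Let $\beta$ be the contribution to $F^\lambda$ of the bonuses in $(b,2)$ and $(g,n-\ell)$. The part of $F^\lambda$ that excludes all bonuses lies in $[0,n]$, so any change that raises $\beta$ by more than $n$ is an improvement.

Call the second new pull *blind* if it is ordered before the outcome of the first is available. A blind pull occurs in the same period $t$ for good and bad arms. Pull number $n-\ell$ then occurs no earlier than period $t+n-\ell-2$, so

$$\beta\le\delta^tS-\delta^t(1-\gamma)S=\delta^t\gamma S. \tag{A.1}$$

*Pulling first.* Waiting until period $\ell+1$, and then pulling to the end only if the arm is good, gives $\beta=\gamma S$. By (A.1), a blind pull falls short of this by at least $(1-\delta)\gamma S>n$. A second pull of an arm known to be bad costs at least $\delta^{n-1}(1-\gamma)S>n$. Hence a policy attaining $Q^1(z)$ never pulls a bad arm after period 0, and it has

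$$W\le1+2\varepsilon\sigma_n.$$

*Resting first.* A second pull that is not blind now occurs in period $\ell+2$ or later, too late to collect the positive bonus. So $\beta\le0$ without a blind pull. A blind pull in a period $t\ge3$ gives $\beta\le\delta^3\gamma S$. Pulling in every period from 1 on gives $\beta=\delta^2\gamma S$, which exceeds both bounds by at least $\delta^{\ell+3}(1-\delta)S>n$. Hence a policy attaining $Q^0(z)$ pulls a nonfaulty arm in periods 1 and 2. All subsequent pulls have positive net reward, so it continues to the end, and it has

$$W\ge(1-\varepsilon)\sigma_n.$$

*Comparison.* Let $0\le\lambda<\lambda'<1$. Evaluate at $\lambda'$ a policy that attains $Q^1$ at $\lambda$, and evaluate at $\lambda$ a policy that attains $Q^0$ at $\lambda'$. The two bounds on $W$ give, for every $M\ge0$,

$$G^{\lambda'}(z)-G^\lambda(z)\ge(\lambda'-\lambda)\big((1-3\varepsilon)\sigma_n-1\big)>0.$$

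When $M=0$, we have $Q^1(z)\ge\gamma S>\delta^2\gamma S+n\ge Q^0(z)$. A general $M$ lowers $Q^1(z)$ by $\varepsilon M$, while $Q^0(z)$ stays nonnegative and is continuous in $M$. We can therefore choose $M$ with $G^{1/2}(z)=0$. Then $G^{1/4}(z)<0<G^{3/4}(z)$, which is (3). ■

## APPENDIX B. Random Delay Without Crossover

PROOF OF THEOREM 2: Let $L_t$ be the delay of $u_t$. Decisions are implemented in order, so $Y_t$ is the state produced by all earlier pulls, and $L_t$ is independent of $(u_t,Y_t)$. Up to a term that does not depend on the policy, the expected reward is therefore

$$E\sum_{t<n}a_tu_t\big(R(Y_t)-\lambda\big),\qquad a_t=E\big[\delta^{t+L_t}\mathbf 1\{t+L_t<n+m\}\big].$$

These weights are positive for $t<n$ and satisfy $a_{t+1}\le\delta a_t$, with equality when $n=\infty$. Rescale them so that $a_0=1$. The reasoning of Section 2.2 applies unchanged.

(a) We have $\sum_{1\le t<n}a_t\le\sigma_n\le1$. Repeat the proof of Proposition 1 with $a_t$ in place of $\delta^t$ and this sum in place of $\sigma_n$. The final gain is $(1-a_1)(r(z)-\lambda)>0$.

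(b) Here $a_t=\delta^t$. Write $(x,1)$ if a pull is outstanding and $(x,0)$ otherwise. Then $Q^0(x,0)=\delta V(x,0)$, and

$$q(x):=Q^1(x,0)=R(x)-\lambda+\delta\big[p\,\big(PV(\cdot,0)\big)(x)+(1-p)V(x,1)\big]$$

is strictly decreasing in $\lambda$. As in Proposition 2, $G(\cdot,0)=q-\delta q^+$. An outstanding pull is implemented in the current period, ahead of the new decision, so $Q^u(\cdot,1)=PQ^u(\cdot,0)$ for both $u$. Thus $G(\cdot,1)=P(q-\delta q^+)$, and (2) holds.

(c) Take the arm and state of Proposition 4 with $\ell=m+1$, and two subsidies that satisfy (3). For either subsidy, put $C=\sup|R-\lambda|/(1-\delta)$. Fix an integer $T$. With probability at least $1-(T+\ell)p$, the outstanding decisions and the first $T$ new decisions all have delay $\ell$.

On this event, which is independent of the arm's transitions, the random-delay and constant-delay models give the same observations under the same decisions for the first $T$ periods. A policy for either model can therefore be imitated in the other, on this event, for those periods. It follows that the values $Q^u(z)$ in the two models differ by at most

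$$2C\big((T+\ell)p+\delta^T\big).$$

Taking $T$ large and then $p$ small preserves both strict inequalities in (3). ■
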